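# Bridging Adversarial and Nonstationary Bandits at Every Confidence Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Yang and Zhang compare a $K$-armed bandit policy with the best arm sequence within a switch budget $S$, when the mean rewards vary by at most $V$ over $T$ periods. They determine the expected regret up to logarithmic factors, with $S$ and $V$ known. We determine the quantiles of this regret up to absolute constants. For every $\delta\le 1/10$, the minimax $(1-\delta)$-quantile has order
$$\min\{\sqrt{KST},\,(KV)^{1/3}T^{2/3}\}+\sqrt{KT\log(1/\delta)},$$
capped at $T$. A policy that knows neither $S$ nor $V$ attains this bound for all switch budgets on a single event. Its one parameter traces the optimal trade-off between typical regret and tail risk: for given $S$ and $V$, any policy is matched by a member of our family, up to a constant, at all these confidence levels at once.

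## 1. Introduction

An agent in a multi-armed bandit problem learns about an action only by taking it. In applications such as pricing, the value of each action also changes over time. Two models of such change are standard.

- **Adversarial bandit.** Rewards are arbitrary and the benchmark is the best fixed arm. The minimax expected regret has order $\sqrt{KT}$ (Auer et al. 2002, Audibert and Bubeck 2010).
- **Nonstationary bandit.** The means vary by at most $V$ and the benchmark is the best arm of each period. The corresponding order is $(KV)^{1/3}T^{2/3}$ (Besbes et al. 2019).

Chen, Yang and Zhang (2022) connect the two through an oracle with switch budget $S$. Given $S$ and $V$, their algorithm has expected regret $O(\sqrt{KST\log(KT)})$ for small $S$ and $O((KV\log(KT))^{1/3}T^{2/3})$ for large $S$.

A firm lives through its selling season once, so it also needs to know how likely a bad season is. An expectation bound says little about this. Regret against a restricted oracle can be very negative, so even Markov's inequality is unavailable. We therefore ask which regret can be guaranteed with probability $1-\delta$.

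### 1.1. Our Results

Define
$$S_V=K^{-1/3}V^{2/3}T^{1/3},\qquad S_*=\min\{S,S_V\}.$$
We prove that, for $\delta\le1/10$, the minimax $(1-\delta)$-quantile of the regret has order
$$\min\Big\{T,\sqrt{KT\big(S_*+\log(1/\delta)\big)}\Big\}.\tag{1}$$
No logarithm is hidden. The confidence level adds a third regime to the two of Chen et al., as Table 1 shows.

| Regime | Condition | Minimax quantile |
|---|---|---|
| Switches dominate | $\log(1/\delta)\le S\le S_V$ | $\sqrt{KST}$ |
| Variation dominates | $\log(1/\delta)\le S_V\le S$ | $(KV)^{1/3}T^{2/3}$ |
| Confidence dominates | $\log(1/\delta)\ge S_*$ | $\sqrt{KT\log(1/\delta)}$ |

*Table 1. Orders up to absolute constants, capped at $T$.*

Thus the optimal rate can be guaranteed with failure probability $e^{-S_*}$, and this exponent has the best possible order. Our policy needs only $K$, $T$ and $\delta$. Its guarantee holds for all $S$ on one event, so the switch budget may be chosen after the data are seen.

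We also treat all confidence levels together. For fixed $S$ and $V$, the quantile curve of any policy is matched, up to a constant, by our policy with a suitable parameter. If the same parameter must serve all $S$, $V$ and $\delta$, we lose at most a factor $O(\log^4(e+\log(1/\delta)))$. We do not know whether this last factor is necessary.

### 1.2. Related Literature

The best high-probability bounds that we know of for a switching oracle are those of Audibert and Bubeck (2010) and Neu (2015). They require $S$, and their leading term is $\sqrt{KST\log(KT/S)}$. They also cover adaptive adversaries. Our results, like the model of Chen et al., concern reward distributions fixed in advance.

Chen et al. ask whether knowledge of $S$ can be dropped. Marinov and Zimmert (2021) show that it cannot against adaptive adversaries. For oblivious adversaries, following a partial result of Qian and Wei (2026), Zhang (2026) obtains expected regret $O(\sqrt{KST}\log^4T)$ for all $S$. For known $V$, Wei and Srivastava (2021) obtain the expected rate $(KV)^{1/3}T^{2/3}$ without a logarithm. Our upper bound controls the tail, uses neither budget, and has no logarithm of $K$ or $T$ in (1).

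For a static oracle, Gerchinovitz and Lattimore (2016) and Simchi-Levi et al. (2023) study the trade-off between expectation and tail. Our lower bounds adapt the change of measure of Gerchinovitz and Lattimore and the batch construction of Besbes et al. and Chen et al. The main contribution is the upper bound.

Several parts of the algorithm have precedents.

- Paying for exploration with negative regret comes from Qian and Wei (2026).
- Zhang (2026) separates a main learner from dyadic tests by a coin, and restarts it after observed gains. We use this architecture.
- Randomly scheduled tests at many scales appear in Auer et al. (2019) and Wei and Luo (2021).
- Our baseline combines the INF algorithm of Audibert and Bubeck with implicit exploration (Kocák et al. 2014, Neu 2015). Our quadratic sampling rule is also modelled on INF.
- Our trial accounts resemble the CUSUM statistic of Page (1954) with controlled sampling (Banerjee and Veeravalli 2013).

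## 2. Problem Formulation

Let $T\ge K\ge2$. An *environment* is a sequence of independent reward vectors $Y_t\in[0,1]^K$ with means $\mu_t$, whose laws are fixed in advance. In period $t$ a randomized policy selects $A_t\in[K]$ and observes only $Y_{t,A_t}$. Let $\mathcal L(V)$ be the set of environments with
$$\sum_{t<T}\max_k|\mu_{t+1,k}-\mu_{t,k}|\le V.$$

For $S\in[T]$, the *unified oracle* $\mathcal O(S)$ is the largest value of $\sum_t\mu_{t,a_t}$ over arm sequences with at most $S-1$ switches. We study the random variable
$$\mathcal R(S)=\mathcal O(S)-\sum_{t=1}^T\mu_{t,A_t}.$$
Its expectation is the regret of Chen et al. The worst-case quantile of a policy $\pi$ is
$$Q^\pi_\delta(S,V)=\inf\{r:\ \mathbb P(\mathcal R(S)>r)\le\delta\text{ in every environment of }\mathcal L(V)\}.$$

**Remark 1.** Deterministic rewards are allowed. By conditioning on the reward table, our upper bound with $S$ in place of $S_*$ also holds for realized rewards against the best sequence in hindsight.

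The agent knows $K$ and $T$ and chooses a parameter $L\in[1,T/K]$. A larger $L$ gives a lighter tail and a larger typical regret. The agent is not told $S$ or $V$, whereas the lower bounds allow both to be known. Throughout, $c$ and $C$, with or without subscripts, are positive absolute constants.

## 3. The Self-Financed Exploration (SFE) Algorithm

SFE runs a static bandit algorithm, the *baseline*, and looks for opportunities to outperform it. The search is done by a subroutine, Ledger. In each period Ledger either passes or requests an arm. A request returns a signal $Z\in[-1,1]$ whose mean is proportional to that arm's advantage over the baseline.

Ledger keeps a trial account $U_k$ and an investment account $W_k$ for each arm. It also keeps a bank $B$, which never decreases.

> **Algorithm 1: Ledger$(h,\rho)$**, for $h>0$ and $0<\rho\le1$.
>
> Set $\beta=h/K$, $\;p(u)=\max\{1,u/\beta\}^2/(8K)$, and $U_k=W_k=B=0$. In each period:
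>
> 1. Draw one of the following exclusive options: a *trial* of $k$, with probability $1/(2K)$ for each $k$; an *investment* in $k$, with probability $p(W_k)$ for each $k$ with $W_k>0$; otherwise a pass.
> 2. Toss an independent coin with success probability $\min\{1,\rho/\beta\}$. If it fails, replace a trial with $U_k=0$ by a pass.
> 3. In a trial, request $k$ and set $U_k\leftarrow(U_k+Z)^+$. If now $U_k\ge\beta$, transfer all of $U_k$ to $W_k$.
> 4. In an investment, request $k$ and set $W_k\leftarrow(W_k+Z)^+$.
> 5. (*Levy.*) If $\sum_kp(W_k)>1/2$, run the flow $\dot W_k=-p(W_k)\mathbf 1\{W_k>\beta\}$ until this sum equals $1/2$. Add the total amount removed to $B$.

The levy keeps the probabilities in Step 1 feasible. It terminates because the sum equals $1/8$ when all $W_k\le\beta$.

Time is divided into phases. A phase has a nominal length $n=4^JK$ and levels $j=0,\dots,J$, with
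$$H=8\sqrt{Kn},\quad \ell_j=4^{-j}n,\quad h_j=2^{-j}H,\quad w_j=\frac1{4(j+1)^2},\quad\rho_j=2^{-j}w_j.$$
Note that $\ell_j=h_j^2/(64K)$ and $\sum_jw_j<1/2$.

> **Algorithm 2: Phase$(n)$.**
>
> **Baseline.** Let $q_t$ minimize $\langle q,\sum_{u<t}\hat l_u\rangle-2\sqrt n\sum_k\sqrt{q_k}$ over the simplex. Put $\gamma=1/\sqrt{Kn}$. If period $t$ belongs to the baseline and $A_t=k$, set $\hat l_{t,k}=(1-Y_{t,k})/(q_{t,k}+\gamma)$. All other estimates are zero.
>
> **Level $j$** has a credit $D_j$, initially zero, and works in consecutive blocks of length $\ell_j$.
>
> 1. At the start of a block, the level becomes *active* if $D_j>0$. Otherwise it raises an *alarm* with probability $\rho_j$, and failing that it starts *scouting*.
> 2. A scouting level runs a fresh Ledger$(w_jh_j,\rho_j)$. After a period in which this Ledger banks $\Delta$, the level raises an alarm with probability $1-e^{-\Delta/h_j}$.
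> 3. An alarm makes the level active. An active level runs a fresh Ledger$(h_j,1)$ until the block ends. We call this a *run*.
> 4. At the end of the block, set $D_j\leftarrow(D_j+X-h_j)^+$. Here $X$ is the bank of the block's run, or zero if there was no run.
>
> **Play in period $t$.**
>
> 1. With probability $1/2$ the period belongs to the baseline. Otherwise it is offered to levels $J,J-1,\dots,0$ until one accepts. An active level always accepts. A scouting level $j$ accepts with probability $w_j$.
> 2. If a level accepts and its Ledger requests $k$, toss a fair coin. On heads, play $k$ and return $Z_t=Y_{t,k}$. On tails, play $A_t\sim q_t$ and return $Z_t=-Y_{t,A_t}$.
> 3. In every other case, play $A_t\sim q_t$ and put $Z_t=0$.
> 4. Every current Ledger takes a step. Requests that were not served receive signal zero.

Let $B_t$ be the total amount banked by all Ledgers of the phase, past and current, in its first $t$ periods.

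> **Algorithm 3: SFE$(L)$.**
>
> Let $N$ be the largest number $4^rK\le T/L$ with $r$ an integer, and set $n=N$. Repeat until the horizon ends:
>
> 1. Run a fresh Phase$(n)$.
> 2. As soon as $B_t\ge42H$, end the phase, call it *successful*, and set $n\leftarrow n/4$.
> 3. If $n$ periods pass without success, end the phase and set $n\leftarrow\min\{4n,N\}$.

Since $B_t\le t$, a phase with $n=K$ cannot succeed. Hence $n\ge K$ throughout.

The design uses one stop-loss principle twice. Opening an account costs at most one unit, because the account is no longer used once it is empty. Yet a reward path that rises has many entry times after which the account never empties, and missing all of them is exponentially unlikely. Ledger applies this principle to arms, and the credit $D_j$ applies it to time scales. A baseline that falls far behind a switching oracle therefore fills the bank, and the bank pays for the restart.

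### 3.1. Regret Analysis of Algorithm 3

The following theorem is proved in Appendix A.

**Theorem 1.** *Let $1\le L\le T/K$. For every $V\ge0$, every environment in $\mathcal L(V)$ and every $\delta\in(0,1)$, with probability at least $1-\delta$, SFE$(L)$ satisfies*
$$\mathcal R(S)\le C\sqrt{KT(S_*+L)}+C\sqrt{\frac{KT}{L}}\,\log\frac1\delta\;\log^4\!\Big(e+\frac{S_*}{L}\Big)\quad\text{for all }S\in[T].\tag{2}$$
*In particular, if $L=\min\{T/K,\max\{1,\log(1/\delta)\}\}$, then with probability at least $1-\delta$,*
$$\mathcal R(S)\le C\Big(\min\{\sqrt{KST},(KV)^{1/3}T^{2/3}\}+\sqrt{KT\log(e/\delta)}\Big)\quad\text{for all }S\in[T].\tag{3}$$

The theorem has three consequences. First, the cost of confidence in (3) is additive and does not depend on either budget. Second, when $L\ge S_*$ the last factor in (2) is bounded. The regret then has an exponential tail of scale $\sqrt{KT/L}$ above $C\sqrt{KTL}$. Third, integrating (2) with $L=1$ gives $\mathbb E\mathcal R(S)\le C\sqrt{KT(S_*+1)}$. This recovers both rates in Theorem 1 of Chen et al. without their logarithms or their knowledge of the budgets. The additional $\sqrt{KT}$ is necessary even when $V=0$.

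## 4. Lower Bound

The next theorem shows that both the rate (3) and the tail scale $\sqrt{KT/L}$ are optimal.

**Theorem 2.** *For every policy $\pi$, $S\in[T]$, $V\ge0$ and $\delta\le1/10$,*
$$Q_\delta^\pi(S,V)\ge c\min\Big\{T,\sqrt{KT\big(S_*+\log(1/\delta)\big)}\Big\},\tag{4}$$
$$Q_\delta^\pi(S,V)\ge c\min\Big\{T,\frac{KT\log(1/\delta)}{Q^\pi_{1/10}(S,V)}\Big\}.\tag{5}$$

The proof is in Appendix B. For the term $S_*$, we hide a slightly better arm in each of about $S_*$ batches. For (5), a policy with small typical regret must sample some inferior arm rarely. With probability above $\delta$, it then fails to notice when that arm is made the best.

Together, the two theorems give the following comparison.

**Corollary 3.** *Let $\delta$ range over $(0,1/10]$.*

1. *The minimax quantile $\inf_\pi Q_\delta^\pi(S,V)$ has order (1). For each $\delta$, one policy attains this order for all $S$ and $V$.*
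2. *For every $\pi$, $S$ and $V$, there is an $L$ with $Q_\delta^{\mathrm{SFE}(L)}(S,V)\le C\,Q_\delta^\pi(S,V)$ for all $\delta$.*
3. *For every $\pi$, there is an $L$ with $Q_\delta^{\mathrm{SFE}(L)}(S,V)\le C\log^4(e+\log(1/\delta))\,Q_\delta^\pi(S,V)$ for all $S$, $V$ and $\delta$.*

## 5. Future Directions

Our bounds are tight when the confidence level is fixed and the budgets vary, and also when the budgets are fixed and the confidence level varies. Removing the last factor of (2) would make a single policy tight in both senses. We have not been able to do so.

The constants in our proofs are very large, and we make no claim about empirical performance. A practical policy with the same guarantees remains to be found.

## Appendix A. Proofs of Upper Bounds

We use two standard consequences of Ville's inequality for nonnegative supermartingales. Each holds with probability at least $1-e^{-y}$.

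- **(M1)** If $X_i\in[0,1]$ are adapted with conditional means $\bar X_i$, then $\sum_{i\le t}X_i\le2\sum_{i\le t}\bar X_i+y$ for all $t$.
- **(M2)** A martingale started at zero, whose increments lie in predictable intervals of length $a$, is at most $a\sqrt{ny/2}$ up to time $n$.

### A.1. The stop-loss principle and Ledger

**Lemma 1.** *Let $z_1,\dots,z_m$ be real numbers and let $\kappa>0$. Let $\xi_1,\dots,\xi_m$ be independent events with $\mathbb P(\xi_i^c)\le e^{-\kappa z_i^+}$. Suppose that nonnegative variables $X_0,\dots,X_m$ satisfy $X_i\ge X_{i-1}+z_i$ whenever $X_{i-1}>0$ or $\xi_i$ occurs. Then for $y\ge0$,*
$$\mathbb P\Big(X_m<\sum_iz_i-y\Big)\le e^{-\kappa y}.$$

*Proof.* Let $G_i=z_1+\dots+z_i$ and $G_0=0$. We may assume $G_m>y$. For $u\in[0,y]$, let $i(u)-1$ be the last index at which $G\le u$, and let $\mathcal I$ be the set of the indices $i(u)$.

The intervals $[G_{i-1},G_i)$ with $i\in\mathcal I$ cover $[0,y]$, so $\sum_{i\in\mathcal I}z_i\ge y$. With probability at least $1-e^{-\kappa y}$, some $\xi_i$ with $i\in\mathcal I$ therefore occurs. Induction then gives $X_{i'}\ge G_{i'}-G_{i-1}>0$ for all $i'\ge i$. Since $G_{i-1}\le y$, the claim follows. ∎

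An *entry* of Ledger is a trial request with $U_k=0$ that receives a nonzero signal. Write $Z_{t,k}$ for the signal that a request for $k$ would receive in period $t$. An *$h$-window* is an interval $I$ such that, for some arm $k$,
$$\sum_{t\in I}\mathbb EZ_{t,k}\ge15h,\qquad\sum_{t\in I}\mathbb E|Z_{t,k}|\le\frac{h^2}{64K}.\tag{6}$$

**Lemma 2.** *Let $B$ be the bank of Ledger$(h,\rho)$ after a fixed number of periods.*

*(a) The sum of the signals received is at least $B$ minus the number of entries.*

*(b) Suppose that the signal vectors are independent of each other and of Ledger's coins. If the periods contain $v$ disjoint $h$-windows, then $\mathbb Ee^{-\lambda B}\le e^{-\lambda\rho hv/30}$ for $0\le\lambda\le1/h$.*

*Proof.* (a) The sum of the signals equals $B+\sum_k(U_k+W_k)$ minus the amounts added by truncation at zero. Each such amount is at most one. A truncation occurs only at an entry with a negative signal or when a positive account empties. The number of positive accounts increases only at an entry with a positive signal. Hence there are no more truncations than entries.

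(b) We show that, given any past, the bank grows by at least $h/4$ during a window with probability at least $\rho/6$. This suffices, since $1-e^{-\lambda h/4}\ge\lambda h/5$, so each window contributes a factor of at most $1-\lambda\rho h/30$.

Fix a window and its arm $k$. By (6), $\beta\ge960$. Let $G_t$ be the partial sums of $\mathbb EZ_{t,k}$ in the window. Deleting the initial part up to the minimum of $G$ preserves (6), so we may assume $G_t\ge0$ throughout. Let $t_1$ be the first time with $G_t\ge4h$.

*A transfer occurs by time $t_1$ with probability at least $\rho/3$.* Put $z_t=Z_{t,k}$ if Step 1 draws a trial of $k$, and $z_t=0$ otherwise. The sum $\sum_{t\le t_1}z_t$ has mean at least $2\beta$ and variance at most $\beta^2/128$. By Chebyshev's inequality, it is at least $3\beta/2$ with probability at least $31/32$.

Condition on such a sequence $(z_t)$. Apply Lemma 1 to a copy of $U_k$ that makes no transfers, using the coins of Step 2, $\kappa=\rho/\beta$ and $y=\beta/2$. The copy reaches $\beta$ with probability at least $1-e^{-\rho/2}$, and it agrees with $U_k$ until the first transfer. Finally, $\frac{31}{32}(1-e^{-\rho/2})\ge\rho/3$.

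*Given a transfer, the bank grows by $h/4$ with probability at least $1/2$.* Let $\tau\le t_1$ be the time of the first transfer. Then $G_\tau\le5h$, and $W_k\ge\beta$ at the end of that period. Let $\theta$ be the first later time with $W_k=0$, or the end of the window if there is none. Define, for real $u$,
$$\Phi(u)=\int_u^\infty\frac{du'}{p(u')}.$$
This function is positive and decreasing, with $\Phi(\beta)=8h$ and $\Phi(0)=16h$.

For $\tau<t\le\theta$, let $W$ be the value of $W_k$ before period $t$. Put $\Delta_t=\Phi(W+Z_{t,k})-\Phi(W)$ if Ledger invests in $k$, and $\Delta_t=0$ otherwise. We have $p(W)\le4p(u)$ for $|u-W|\le1$, and $0\le p\,\Phi''\le2/\beta$ almost everywhere. Taylor's formula and $p\ge1/(8K)$ give, conditionally on the past,
$$\mathbb E\Delta_t\le-\mathbb EZ_{t,k}+\frac4\beta\mathbb E|Z_{t,k}|,\qquad\mathbb E\Delta_t^2\le32K\,\mathbb E|Z_{t,k}|.$$
By (6), the second-order terms sum to at most $h/16$. The martingale part of $\sum_{\tau<t\le\theta}\Delta_t$ has variance at most $h^2/2$, so it is below $h$ with probability at least $1/2$.

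Suppose that this happens and that the bank grows by less than $h/4$. Truncations and transfers can only lower $\Phi(W_k)$. The levy raises $\Phi(W_k)$ at rate at most one, while it fills the bank at rate at least $1/2-1/8$. It therefore adds less than $2h/3$ in total. At time $\theta$,
$$\Phi(W_k)\le8h-(G_\theta-G_\tau)+\frac h{16}+h+\frac{2h}3<15h-G_\theta.$$
If $W_k=0$, this contradicts $\Phi(0)=16h$ and $G_\theta\ge0$. Otherwise $G_\theta\ge15h$, and it contradicts $\Phi>0$. ∎

### A.2. One phase

Fix a phase and an arm sequence $(a_t)$, and count time from the start of the phase. In Lemmas 3–5 we let the phase continue for all $n$ periods, extending the environment and the sequence past $T$ if necessary. Write
$$d_t=\mu_{t,a_t}-\langle q_t,\mu_t\rangle,\qquad P_t=\sum_{u\le t}Z_u.$$
Let $s_t$ be the number of switches in $a_1,\dots,a_t$. Let $R_j(t)$ be the number of runs that level $j$ has begun by time $t$.

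**Lemma 3.** *For $y\ge0$, with probability at least $1-2e^{-y}$, for all $t\le n$,*
$$\sum_jh_jR_j(t)\le2B_t+(1+y)H,\qquad P_t\ge B_t/2-(1+y)H.$$

*Proof.* Split $B_t=B_t^{\rm run}+B_t^{\rm scout}$ by the type of Ledger. The runs of level $j$ form chains, each started by an alarm and continued by positive credit. A chain reaches its $(i+1)$st run only if its first $i$ runs banked more than $ih_j$. Hence $\sum_jh_jR_j(t)$ is at most $B_t^{\rm run}$ plus the total weight of the alarms, where an alarm of level $j$ has weight $h_j\le H$.

The conditional means of these weights sum to at most
$$\sum_j4^j\rho_jh_j+B_t^{\rm scout}\le H/2+B_t^{\rm scout}.$$
Applying (M1) to the weights divided by $H$ gives the first claim.

At most one entry occurs per period. The conditional probabilities of an entry sum to at most $\ell_jK/(2h_j)=h_j/128$ over a run of level $j$. Over all scouting periods of level $j$, they sum to at most $nw_jK/(2H)=w_jH/128$. By (M1) and the first claim, the number of entries by time $t$ is at most
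$$\frac{2B_t+(3/2+y)H}{64}+y\le\frac{B_t}2+(1+y)H.$$
Now apply Lemma 2(a) to each Ledger and add. ∎

**Lemma 4.** *For each arm $k$ and $y\ge0$, with probability at least $1-3e^{-y}$, for all $t\le n$,*
$$\sum_{u\le t}(\mu_{u,k}-\langle q_u,\mu_u\rangle)\le(2+y)H.$$

*Proof.* Put $H_0=\sqrt{Kn}=1/\gamma$. For nonnegative loss vectors, the standard bound for follow-the-regularized-leader (see Lattimore and Szepesvári 2020, Chapter 28) gives
$$\sum_{u\le t}\big(\langle q_u,\hat l_u\rangle-\hat l_{u,k}\big)\le2H_0+n^{-1/2}\sum_{u\le t}\sum_iq_{u,i}^{3/2}\hat l_{u,i}^2.$$
Here $2H_0$ bounds the range of the regularizer. The second term uses the coordinatewise inequality $l(q-q')-\sqrt{n/q}\,(\sqrt q-\sqrt{q'})^2\le n^{-1/2}q^{3/2}l^2$ for $l,q'\ge0$.

Let $l_u=1-Y_{u,A_u}$ in baseline periods and $l_u=0$ otherwise. Then $l_u=\sum_i(q_{u,i}+\gamma)\hat l_{u,i}$ and $q_{u,i}\hat l_{u,i}\le1$. It follows that
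$$\sum_{u\le t}(l_u-\hat l_{u,k})\le2H_0+\sum_{u\le t}E_u,\qquad E_u=\sum_i\big(\gamma+\sqrt{q_{u,i}/n}\big)\hat l_{u,i}.$$
Put $\bar l_{u,i}=(1-\mu_{u,i})/2$. Each of the following holds for all $t\le n$ with probability at least $1-e^{-y}$.

- $\sum_{u\le t}E_u\le(2+y)H_0$. This is (M1), since $0\le E_u\le2\le H_0$ and $E_u$ has conditional mean at most $\sqrt{K/n}$.
- $\sum_{u\le t}(\langle q_u,\bar l_u\rangle-l_u)\le(1+y)H_0$. This is (M2).
- $\sum_{u\le t}(\hat l_{u,k}-\bar l_{u,k})\le yH_0$. Indeed, with $z=\gamma l_u\mathbf 1\{A_u=k\}/q_{u,k}$, we have $\gamma\hat l_{u,k}\le z/(1+z)\le\log(1+z)$. So $e^{\gamma\hat l_{u,k}}$ has conditional mean at most $e^{\gamma\bar l_{u,k}}$, and Ville's inequality applies.

Adding these bounds and multiplying by two gives $(10+6y)H_0\le(2+y)H$. ∎

The main lemma says that a large advantage over the baseline fills the bank, except with exponentially small probability.

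**Lemma 5.** *Fix a level $j$ and put $F_t=\sum_{u\le t}d_u-256h_js_t$. For every $M\ge C_12^j$,*
$$\mathbb P\big(F_t\ge MH\text{ and }B_t<42H\text{ for some }t\le n\big)\le6e^{-c_1w_j^2M}.$$

*Proof.* Write $m=2^j$, $h=h_j$ and $w=w_j$. Give the baseline and each level their own independent coins and their own independent copy of the rewards. Only one reward is observed per period, so this does not change the law of the process.

Let $\mathcal G_i$ be generated by all the randomness of the baseline and of the levels above $i$, over the whole phase. Let $o_t^i$ indicate that period $t$ is offered to level $i$. No level influences the baseline or a higher level. Hence $q_t$, $d_t$ and $o_t^i$ are $\mathcal G_i$-measurable.

Given $\mathcal G_i$, each Ledger of level $i$ faces independent signal vectors. In a run, the signal of arm $a_t$ has mean $o_t^id_t/2$. During scouting, it has mean $w_io_t^id_t/2$ and absolute mean at most $w_i$.

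Let $t^*$ be the first time with $F_t\ge MH$, or $n$ if there is none. This time depends only on the baseline. Since $B_t$ is nondecreasing, it suffices to bound the probability of
$$\mathcal E=\{F_{t^*}\ge MH,\ B_{t^*}<42H\}.$$
From now on, all blocks and runs are cut off at $t^*$.

An *$i$-stretch* is an interval inside a block of level $i$ on which $a_t$ is constant and $\sum o_t^id_t\ge30h_i$. It is an $h_i$-window for any run of level $i$ that contains it. Consider an interval $I$ inside such a block, containing $s$ switches. Cut it at each switch, and also whenever the sum since the last cut reaches $30h_i$. This produces some number $v'$ of disjoint $i$-stretches with
$$\sum_{t\in I}o_t^id_t\le32h_i(v'+s+1).\tag{7}$$
Let $v$ be the largest number of disjoint $j$-stretches, which is $\mathcal G_j$-measurable. For $i>j$, let $v^{(i)}$ be the largest number of disjoint $i$-stretches lying inside runs of level $i$.

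**Step 1: on $\mathcal E$, level $j$ is offered many stretches.** Put $\theta_i=\frac12\prod_{i<i'\le J}(1-w_{i'})\ge\frac14$ and
$$\Omega_t=\frac{o_t^j}{\theta_j}+\sum_{i>j}\frac{o_t^i}{\theta_i}\mathbf 1\{i\text{ is active at }t\}.$$
Condition on the past and on which levels are active at $t$. Only one term can be nonzero: that of the highest active level above $j$, or the first term if there is no such level. Thus $\Omega_t\in[0,4]$, and its conditional mean is one.

Let $y=M/16000$, which is at least one for large $C_1$. By (M2), with probability at least $1-e^{-y}$,
$$\sum_{t\le t^*}d_t(1-\Omega_t)\le yH.$$
Apply (7) to the at most $m^2$ blocks of level $j$ and to all runs of the higher levels. Since $hm^2=mH$ and $\sum_{i>j}h_i\le h$, we obtain
$$F_{t^*}\le yH+128\Big[hv+mH+\sum_{i>j}h_i\big(v^{(i)}+R_i(t^*)\big)\Big].\tag{8}$$

Let $B^{(i)}$ be the amount banked by the runs of level $i$ up to $t^*$. Given $\mathcal G_i$, the stretches of a run are determined when it starts. Applying Lemma 2(b) to successive runs, with $\lambda=1/H$, gives
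$$\mathbb E\Big[\exp\Big(\frac{h_iv^{(i)}/30-B^{(i)}}H\Big)\,\Big|\,\mathcal G_i\Big]\le1.$$
The exponential is $\mathcal G_{i-1}$-measurable, so the product of these exponentials over $i>j$ has mean at most one. Hence, with probability at least $1-e^{-y}$,
$$\sum_{i>j}h_iv^{(i)}\le30(B_{t^*}+yH).$$

Insert this and Lemma 3 into (8). Outside an event of probability $4e^{-y}$, the event $\mathcal E$ implies
$$MH\le128hv+\big[128(m+1345)+3969y\big]H.$$
For large $C_1$ the bracket is at most $M/2$, and so $v\ge Mm/256$.

**Step 2: many stretches fill the bank.** Condition on $\mathcal G_j$ and assume $v\ge Mm/256$. Let block $b$ of level $j$ contain $v_b$ of the $v$ stretches, and put $u_b=v_b/120$. We use the inequality
$$(1-e^{-a})(1-e^{-u})\ge1-e^{-a/363}\qquad(0\le a\le u,\ \ u\ge1/120).\tag{9}$$
For $a\ge2$, the left side is at least $1-2e^{-a}\ge1-e^{-a/2}$. For $a<2$, it is at least $(a/3)/121$. This proves (9).

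The behavior of level $j$ inside a block depends on earlier blocks only through whether its credit is positive. We may therefore sample two versions of every block in advance, all independently. Let $X_b$ be the bank of the run in the version with positive credit. Let $X_b'$ be the bank of the run in the version with zero credit, or zero if there is no run.

Suppose $v_b\ge1$. Call an alarm *timely* if at least $v_b/2$ of the block's stretches lie wholly after it. We claim that the zero-credit version has a timely alarm with probability at least $1-e^{-w^2u_b/m}$.

- If $v_b\le8/w$, the alarm at the start of the block suffices. It has probability $w/m\ge w^2u_b/m$.
- If $v_b>8/w$, at most $1/w$ stretches are longer than $w\ell_j$. So at least $v_b/4$ of the first $\lfloor v_b/2\rfloor$ stretches have length at most $w\ell_j$. These are $wh$-windows for the scouting Ledger, because $w^2\ell_j=(wh)^2/(64K)$. Let $\tilde B$ be the bank that this Ledger would hold after the first $\lfloor v_b/2\rfloor$ stretches if it were never stopped. The probability of no alarm by then is at most $\mathbb Ee^{-\tilde B/h}$. By Lemma 2(b), this is at most $e^{-\rho_jwv_b/120}=e^{-w^2u_b/m}$.

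After a timely alarm, Lemma 2(b) with $\lambda=1/h$ and Markov's inequality give $X_b'\ge hu_b$ with probability at least $1-e^{-u_b}$. Define
$$\xi_b=\{X_b'\ge hu_b\},\qquad z_b=\min\{X_b,hu_b\}-h,\qquad\kappa=\frac{w^2}{363H}.$$
By (9), $\mathbb P(\xi_b^c)\le e^{-\kappa hu_b}\le e^{-\kappa z_b^+}$. This also holds when $v_b=0$. The credit increases by at least $z_b$ in block $b$ whenever it was positive or $\xi_b$ occurs. Lemma 1 therefore applies to the credit, conditionally on $(X_b)$.

It remains to bound $\sum_bz_b$ from below. Lemma 2(b) also gives $\mathbb P(X_b\ge hu_b)\ge1-e^{-u_b}$. Hence, by (9),
$$\mathbb Ee^{-\min\{X_b/h,\,u_b\}}\le1-(1-e^{-u_b})^2\le e^{-u_b/363}.$$
Put $\alpha=(2\cdot363\cdot120\cdot256)^{-1}$, so that $\sum_bu_b/363\ge2\alpha Mm$. By independence and Markov's inequality, $\sum_bz_b\ge(\alpha M-m)H$ with probability at least $1-e^{-\alpha M}$.

On that event, Lemma 1 shows that the credit after the last, truncated block is at least $(\alpha M/2-m)H$, except with probability $e^{-\alpha w^2M/726}$. For large $C_1$ this amount is at least $42H$. The credit is at most $B_{t^*}$, so $\mathcal E$ fails. Adding the exceptional probabilities of the two steps proves the lemma. ∎

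Now let $\tau$ be the actual duration of the phase, and let $\sigma$ indicate that it is successful.

**Lemma 6.** *For each level $j$ there is a variable $\Xi$, determined at the end of the phase, such that $\mathbb Ee^{\lambda\Xi}\le e^{14\lambda}$ for $0\le\lambda\le c_2w_j^2$ and*
$$\sum_{t\le\tau}(d_t-Z_t)\le H\Xi-21H\sigma+C_2(h_js_\tau+2^jH)\mathbf 1\{s_\tau\ge1\}.\tag{10}$$

*Proof.* Let $C_3\ge C_1$ be a large constant and let $\Xi=\Xi_1+\Xi_2+\Xi_3$, where
$$\Xi_1=\frac{(B_\tau/2-P_\tau)^+}H,\quad\Xi_2=\frac1H\Big(\sum_{t\le\tau}(\mu_{t,a_1}-\langle q_t,\mu_t\rangle)\Big)^+,\quad\Xi_3=\Big(\frac{F_\tau}H-1-C_32^j\Big)^+.$$
We have $-P_\tau\le H\Xi_1-21H\sigma$. Bounding $\sum_{t\le\tau}d_t$ through $\Xi_2$ when $s_\tau=0$, and through $\Xi_3$ otherwise, gives (10).

By Lemmas 3 and 4, each of $\Xi_1$ and $\Xi_2$ is stochastically dominated by $4$ plus a standard exponential variable. Their moment generating functions are thus at most $e^{6\lambda}$ for $0\le\lambda\le1/2$.

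For $\Xi_3$, note that $F_{\tau-1}\ge F_\tau-1$ and $B_{\tau-1}<42H$. With $a=c_1w_j^2$, Lemma 5 gives $\mathbb P(\Xi_3>u)\le6e^{-a(C_32^j+u)}$ for $u\ge0$. For $0\le\lambda\le a/2$, it follows that
$$\mathbb Ee^{\lambda\Xi_3}\le1+\frac{12\lambda}ae^{-aC_32^j}\le1+\frac{12\lambda}{a^2C_32^j}\le e^{2\lambda}.$$
The last step holds for a large absolute $C_3$ because $\inf_j2^jw_j^4>0$. Hölder's inequality with three equal exponents completes the proof. ∎

### A.3. Proof of Theorem 1

Write $N=4^rK$, $\bar H=8\sqrt{KN}$ and $x=\log(1/\delta)$. Then $L\le T/N<4L$. Index the phases by $f$. We first prove two pathwise bounds:
$$\sum_fn_f\le8T,\qquad\sum_f(14-21\sigma_f)H_f\le28\bar HT/N.\tag{11}$$

Consider the phases before the last. The unsuccessful ones use their full length, so their values of $n_f$ sum to at most $T$. Each raises $n$ by at most $3n_f$, whereas a successful phase lowers it by $3n_f/4$. The successful phases thus contribute at most $\frac43(N+3T)\le16T/3$. The last phase contributes at most $T$. This proves the first bound.

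For a phase before the last, $(14-21\sigma_f)H_f=14(H_{f+1}-H_f)$, unless the phase is unsuccessful with $n_f=N$. There are at most $T/N$ such exceptions, and for them $H_{f+1}=H_f$. The differences telescope to a nonpositive number, since $H_1=\bar H$. Each exception, and the last phase, contributes at most $14\bar H$. This proves the second bound.

**One switch budget.** Fix $i\in\{0,\dots,r\}$, and put $S_i=\lceil4^iT/N\rceil$ and $h=2^{-i}\bar H\ge8K$. Let $(a_t)$ attain $\mathcal O(S_i)$. In each phase, apply Lemma 6 conditionally on the earlier phases, with the following level.

- If $H_f\ge h$, take the level $j$ with $h_j=h$. Then $2^jH_f=64Kn_f/h$.
- If $H_f<h$, take $j=0$.

In both cases $j\le i$. The last term of (10) is at most $C(hs_f+Kn_f/h)$, where $s_f$ counts the switches inside the phase.

Put $\lambda=c_2w_i^2/\bar H$. By Lemma 6, the partial products of $\exp(\lambda H_f(\Xi_f-14))$ form a supermartingale. Hence $\sum_fH_f(\Xi_f-14)\le y/\lambda$ with probability at least $1-e^{-y}$.

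By the rule of play, $Z_t$ and $\mu_{t,A_t}-\langle q_t,\mu_t\rangle$ have the same conditional mean. So (M2) gives $\mathcal R(S_i)\le\sum_t(d_t-Z_t)+\sqrt{8Ty}$ with probability at least $1-e^{-y}$. Combining these facts with (10) and (11), with probability at least $1-2e^{-y}$,
$$\mathcal R(S_i)\le\frac{28\bar HT}N+C\Big(hS_i+\frac{KT}h\Big)+\frac y\lambda+\sqrt{8Ty}\le C\Big(2^i\sqrt{KTL}+y(i+1)^4\sqrt{KT/L}\Big).$$

**All switch budgets.** Take $y=x+i+2$ and a union bound over $i$. The total failure probability is below $\delta$. Since $(i+2)(i+1)^4\le C2^i$, outside this event we have, for all $i\le r$,
$$\mathcal R(S_i)\le C\Big(2^i\sqrt{KTL}+x(i+1)^4\sqrt{KT/L}\Big).$$

Given $S$, choose the least $i\ge0$ with $4^iT/N\ge S$. Then $4^i\le1+4S/L$. If $i\le r$, use $\mathcal R(S)\le\mathcal R(S_i)$. If $i>r$, then $S>T/K$ and $\mathcal R(S)\le T\le\sqrt{KST}$. This proves (2) with $S$ in place of $S_*$.

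**The variation budget.** Suppose $S>S_V$, and let $S'=\max\{1,\lceil S_V\rceil\}\le S$. Split the horizon into at most $S'$ intervals of length at most $2T/S'$. On each interval, use the arm that is best in its first period. In every period, this loses at most twice the variation inside the interval against the best arm. Therefore
$$\mathcal R(S)\le\mathcal R(S')+4VT/S'\le\mathcal R(S')+4\sqrt{KTS_V}.$$
Since $S'\le S_V+1$, inequality (2) follows on the same event.

Finally, (3) is trivial if $x>T/K$. Otherwise $x\le L$, and (3) follows from (2) and $\log^4(e+u)\le C\sqrt{1+u}$. ∎

## Appendix B. Proofs of Lower Bounds

### B.1. Proof of Theorem 2

Write $Q_\delta=Q_\delta^\pi(S,V)$ and $x=\log(1/\delta)$. All rewards below are Bernoulli. We use $\mathrm{KL}(\mathrm{Ber}(\frac12)\,\|\,\mathrm{Ber}(\frac12+u))\le3u^2$ for $0\le u\le1/4$.

**Proof of (5).** Let $r=Q_{1/10}\ge0$ and $\epsilon=\min\{1/8,Kx/(576r)\}$, with $\epsilon=1/8$ if $r=0$. Under $\mathbb P_1$, arm 1 has constant mean $1/2+\epsilon$ and every other arm has mean $1/2$.

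On an event of probability at least $9/10$, the other arms are pulled at most $r/\epsilon$ times in total. For some $k\ne1$, the number of pulls $n_k$, multiplied by the indicator of this event, therefore has mean at most $2r/(\epsilon K)$. Put $n_0=8r/(\epsilon K)$ and $E=\{n_k\le n_0\}$. Markov's inequality gives $\mathbb P_1(E)\ge9/10-1/4\ge1/2$.

If $n_0>T/2$, then $Q_\delta\ge r\ge\epsilon T/8$. Otherwise, let $\mathbb P_2$ raise the mean of arm $k$ to $1/2+2\epsilon$. Stop the history at the horizon or when $k$ is selected for the $(\lfloor n_0\rfloor+1)$st time, before that reward is seen. The stopped history determines $E$. The divergence of its law under $\mathbb P_1$ from its law under $\mathbb P_2$ is at most $12\epsilon^2n_0\le x/6$. By data processing,
$$\tfrac12\log\frac1{\mathbb P_2(E)}-\log2\le\frac x6.$$
Thus $\mathbb P_2(E)\ge\delta^{1/3}/4>\delta$. On $E$, the regret in the second environment is at least $\epsilon T/2$.

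In both cases $Q_\delta\ge\epsilon T/8$, which proves (5).

**Proof of (4).** Since $Q_{1/10}\le Q_\delta$, inequality (5) gives $Q_\delta\ge c\min\{T,\sqrt{KTx}\}$. This suffices when $S_*<1$. Otherwise put
$$m=\lfloor\min\{S_*,T/K\}\rfloor,\qquad\epsilon=\tfrac18\sqrt{Km/T}.$$
Split the horizon into $m$ batches of length at most $2T/m$. In each batch, an independent uniformly chosen arm has mean $1/2+\epsilon$, and the other arms have mean $1/2$. The variation is at most $m\epsilon\le S_V^{3/2}\sqrt{K/T}=V$. Since $m\le S$, the oracle always plays the good arm.

Fix a batch, and compare with the environment that has the same earlier batches and no good arm in this one. By the inequalities of Pinsker and Jensen, the expected fraction of the batch spent on the good arm is at most
$$\frac1K+\sqrt{\frac{3\epsilon^2}{2}\cdot\frac{2T}{mK}}\le\frac34.$$
Averaged over the good arms, we thus have $\mathbb E\mathcal R(S)\ge\epsilon T/4$, while $0\le\mathcal R(S)\le\epsilon T$. Some environment therefore has $\mathbb P(\mathcal R(S)>\epsilon T/8)\ge1/8>\delta$. Hence $Q_\delta\ge c\min\{T,\sqrt{KTS_*}\}$, and (4) follows. ∎

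### B.2. Proof of Corollary 3

Part 1 follows from (3), (4) and $\mathcal R(S)\le T$.

For part 2, we may assume $S_*\le T/K$, since otherwise (4) gives $Q_\delta^\pi(S,V)\ge cT$. Put $r=Q_{1/10}^\pi(S,V)\le T$ and $L=\max\{1,S_*,r^2/(KT)\}\le T/K$. By (4), $\sqrt{KTL}\le Cr$. Inequality (2) then gives
$$Q_\delta^{\mathrm{SFE}(L)}(S,V)\le C\min\{T,\ r+KTx/r\}.$$
This is at most $CQ_\delta^\pi(S,V)$, by (5) and $r\le Q_\delta^\pi(S,V)$.

For part 3, put $r=Q_{1/10}^\pi(1,0)$ and $L=\max\{1,r^2/(KT)\}$. Considering the cases $u\le z^4$ and $u>z^4$ shows that
$$z\log^4(e+u)\le C\big(\sqrt{1+u}+z\log^4(e+z)\big)\qquad(u,z\ge0).$$
Use this in (2), with $u=S_*/L$ and $z=x/L$, to get
$$Q_\delta^{\mathrm{SFE}(L)}(S,V)\le C\min\Big\{T,\ \sqrt{KTS_*}+r+\frac{KTx}r\log^4(e+x)\Big\}.$$
Now apply (4) at $(S,V)$, apply (5) at $(1,0)$, and use $Q_\delta^\pi(S,V)\ge Q_\delta^\pi(1,0)\ge r$. ∎
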